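\documentclass[a4paper,12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mL}{\boldsymbol{\Lambda}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Wb}{\bar{\mathbf{W}}}
\newcommand{\Sbar}{\bar{\mathbf{S}}}
\newcommand{\Db}{\bar{\mathbf{D}}}
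\newcommand{\Rb}{\bar{\mathbf{R}}}
\newcommand{\vecr}{\mathbf{r}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{A Short Fixed-Point and Stability Analysis of Fully Symmetric
  Learning Rules for Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
M\"oller accelerated a fully symmetric learning rule for principal
component analysis by adding a penalty to its objective function. He
showed that the penalty preserves the fixed points and their stability
and makes the objective function steeper in certain directions. We give
a short, self-contained proof of these results. It distinguishes two
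cases, according to whether the projected covariance matrix is
diagonal. One case is settled by a plane rotation, the other by a
scalar identity. The stability argument needs no parametrization of the
fixed points, no back-projection onto the Stiefel manifold, and no
expansion of matrix products. It also covers the additional fixed
points created by the penalty, which had been left open: they can
occur, and all of them are unstable.
\end{abstract}

\tableofcontents

\section{Introduction}

\citet{Moeller20a} introduced a learning rule for principal component
analysis, called ``N2S'', in which no unit is distinguished from the
others by a weight factor. The rule is slow when two principal
eigenvalues nearly coincide. As a remedy, \citet{Moeller20b} penalized
correlations between the units with a weight $\alpha$ and obtained the
rule ``M2S''. His main result has three parts. First, each fixed point
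of ``N2S'' is a fixed point of ``M2S'', and further fixed points
require a certain matrix to be singular. Second, regardless of
$\alpha$, an inherited fixed point is a maximum of the objective
function if it consists of the principal eigenvectors, and has a
direction of ascent otherwise. Third, at fixed points consisting of
eigenvectors, the penalty multiplies the curvature by $1+\alpha$ for
steps within the estimated subspace and leaves it unchanged for steps
out of that subspace.

The original proof, the only one we know of, parametrizes the fixed
points by block-orthogonal matrices, takes a general tangent step,
projects back onto the Stiefel manifold, and expands the resulting
matrix expressions to second order. It builds on sections 7.8 and 8 of
\citet{Moeller20a}, where the stability analysis for $\alpha=0$ alone
takes about ten pages.

Here we prove all three parts from the definitions, for both rules at
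once. The simplification comes from one observation. If the projected
covariance matrix is diagonal, then $\alpha$ drops out of the
fixed-point equations, and the weight vectors must be eigenvectors. If
it is not diagonal, then rotating two weight vectors increases the
objective function, whichever subspace they span. The complicated fixed
points therefore never have to be located.

The individual tools are known. The rotation is that of
\citet{Jacobi46}, whose method has a continuous-time version
\citep{Chu90}. For square weight matrices, the same case distinction
and the same rotation formula appear in \citet[section 4]{Li26}. In
that setting the penalty only rescales time, and their extension to
rectangular matrices uses fixed, distinct weight factors. Searching for
an ascent direction within the subspace is also the strategy of
\citet[section 8.4.2]{Moeller20a}. Splitting a tangent vector into
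components inside and outside the subspace is standard
\citep{Edelman98}, as is the expansion of a Rayleigh quotient in an
eigenbasis \citep{Parlett98}.

Sections \ref{sec_notation} and \ref{sec_rule} introduce the notation
and the learning rules. The proof occupies section \ref{sec_fp} (fixed
points) and section \ref{sec_stab} (stability and steepness), and the
resulting theorem is stated in section \ref{sec_summary}. Sections
\ref{sec_discussion} and \ref{sec_conclusion} contain a discussion and
the conclusion. The appendices add three supplements on which the proof
does not depend.

\section{Notation}\label{sec_notation}

Following \citet[equation 1]{Moeller20a}, we assume that the symmetric
covariance matrix $\mC$ has eigenvalues $\lambda_1>\dots>\lambda_n>0$.
Let $1\le m\le n$. The penalty weight may be any $\alpha>-1$, which
includes the intended range $\alpha\ge0$. Table \ref{tab_matrices}
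lists the matrices.

\begin{table}[ht]
\centering
\caption{Matrices used in the analysis}\label{tab_matrices}
\begin{tabular}{lll}
$\mV$ & $n\times n$ & orthonormal eigenvectors $\vecv_i$ of $\mC$\\
$\mW$ & $n\times m$ & weight vectors $\vecw_j$\\
$\mS=\mW^T\mC\mW$ & $m\times m$ & projected covariance, elements $s_{jk}$\\
$\mD=\dg\{\mS\}$ & $m\times m$ & diagonal part of $\mS$\\
$\mD'_\alpha=(1+\alpha)\mD-\alpha\mS$ & $m\times m$ & factor in ``M2S''\\
$\mR=\mC\mW-\mW\mS$ & $n\times m$ & residual, columns $\vecr_j$
\end{tabular}
\end{table}

As in the original analysis, $\mW$ ranges over the Stiefel manifold
$\mW^T\mW=\mI_m$; only appendix \ref{app_off} drops this constraint.
Hence
\begin{align}\label{eq_basic}
\mW^T\mR=\zero\qquad\text{and}\qquad s_{jj}>0 .
\end{align}
A bar indicates evaluation at a fixed point $\Wb$, and $\|\cdot\|_F$ is
the Frobenius norm. We call $\mW$ \emph{principal} if its columns are
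$\pm\vecv_1,\dots,\pm\vecv_m$ in any order.

\section{Objective Function and Learning Rule}\label{sec_rule}

The objective function of \citet{Moeller20b} is
\begin{align}\label{eq_J}
J_\alpha(\mW)
=\frac{1+\alpha}{4}\|\mD\|_F^2-\frac{\alpha}{4}\|\mS\|_F^2
=\frac14\sum_{j}s_{jj}^2-\frac{\alpha}{2}\sum_{j<k}s_{jk}^2 .
\end{align}
Its differential is
$\frac12\tr\{\mD'_\alpha\,d\mS\}=\tr\{\mD'_\alpha\mW^T\mC\,d\mW\}$, so
its Euclidean gradient is $\mM=\mC\mW\mD'_\alpha$. The rule ``M2S'',
with time constant $\tau>0$, is
\begin{align}\label{eq_rule}
\tau\dot{\mW}=\mF_\alpha
:=\mM-\mW\mM^T\mW
=\mC\mW\mD'_\alpha-\mW\mD'_\alpha\mS .
\end{align}
The rule ``N2S'' is the case $\alpha=0$.

The equation $\mF_\alpha=\zero$ is equivalent to the Lagrange condition
that $\mM$ equals $\mW$ times a symmetric matrix: multiplying it by
$\mW^T$ shows that $\mM^T\mW$ is symmetric, and the converse follows by
substitution. The fixed points are thus the critical points of
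$J_\alpha$ on the manifold.

\section{Fixed Points}\label{sec_fp}

Substituting $\mC\mW=\mR+\mW\mS$ in (\ref{eq_rule}) gives
\begin{align}\label{eq_split}
\mF_\alpha=\mR\mD'_\alpha+(1+\alpha)\,\mW(\mS\mD-\mD\mS).
\end{align}
By (\ref{eq_basic}), $\mW^T\mF_\alpha=(1+\alpha)(\mS\mD-\mD\mS)$. So
$\Wb$ is a fixed point of ``M2S'' if and only if
\begin{align}\label{eq_fpM}
\Sbar\Db=\Db\Sbar\qquad\text{and}\qquad\Rb\Db'_\alpha=\zero .
\end{align}
Since $\Db'_0=\Db$ is invertible, it is a fixed point of ``N2S'' if and
only if
\begin{align}\label{eq_fpN}
\Sbar\Db=\Db\Sbar\qquad\text{and}\qquad\Rb=\zero .
\end{align}
Clearly (\ref{eq_fpN}) implies (\ref{eq_fpM}), and the two are
equivalent unless $\Db'_\alpha$ is singular. This proves the
inheritance of the fixed points.\footnote{\citet[section
5.3]{Moeller20b} writes the constraints with
$\mT=\Wb_\perp^T\mC\Wb$, where $\Wb_\perp$ completes $\Wb$ to an
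orthogonal matrix. They are the same as ours because
$\Rb=\Wb_\perp\mT$.} Element by element, the commutation condition
reads
\begin{align}\label{eq_pair}
\bar s_{jk}\,(\bar s_{jj}-\bar s_{kk})=0\qquad\text{for all } j,k.
\end{align}

Although we will not use it, the explicit form of the inherited fixed
points follows directly. Given (\ref{eq_fpN}), choose a permutation
matrix $\mP^*$ that groups equal diagonal elements of $\Sbar$. By
(\ref{eq_pair}), $\mP^*\Sbar\mP^{*T}$ is block-diagonal, and each block
has a constant diagonal. Write the blocks as $\mU_l\mL_l\mU_l^T$ with
$\mU_l$ orthogonal and $\mL_l$ diagonal, and put
$\mU=\blkdiag\{\mU_l\}$. Since $\mC\Wb=\Wb\Sbar$, the columns of
$\Wb\mP^{*T}\mU$ are eigenvectors of $\mC$. Absorbing their signs into
$\mU$, we get
\begin{align}\label{eq_explicit}
\Wb=\mV\mP\begin{pmatrix}\mU^T\mP^*\\ \zero\end{pmatrix},
\qquad
\dg\{\mU_l\mL_l\mU_l^T\}=d_l\mI ,
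\end{align}
where $\mP$ is a permutation matrix, the $d_l$ are scalars, and the
$\mL_l$ list the eigenvalues of the first $m$ columns of $\mV\mP$.
Conversely, (\ref{eq_explicit}) gives $\Rb=\zero$ and (\ref{eq_pair}),
hence (\ref{eq_fpN}).

\section{Stability Analysis}\label{sec_stab}

Let $\Wb$ be any fixed point of ``M2S'', inherited or not. Like
\citet{Moeller20b}, we judge its stability by the sign of
$\Delta J=J_\alpha(\mW)-J_\alpha(\Wb)$ for nearby $\mW$ on the
manifold.

\subsection{Non-Diagonal Case}\label{sec_nondiag}

Replacing $\mW$ by $\mW\mQ$, with $\mQ$ orthogonal, turns $\mS$ into
$\mQ^T\mS\mQ$ and preserves $\|\mS\|_F$. By (\ref{eq_J}), every $\mW$
therefore satisfies
\begin{align}\label{eq_scale}
J_\alpha(\mW\mQ)-J_\alpha(\mW)
=(1+\alpha)\left[J_0(\mW\mQ)-J_0(\mW)\right].
\end{align}
Suppose that $\bar s_{jk}\ne0$ for some $j\ne k$. Then
$\bar s_{jj}=\bar s_{kk}=:d$ by (\ref{eq_pair}). Rotate these two
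columns and keep the others:
\begin{align}
\vecw_j=\bar\vecw_j\cos t+\bar\vecw_k\sin t,\qquad
\vecw_k=\bar\vecw_k\cos t-\bar\vecw_j\sin t .
\end{align}
The two diagonal elements become $d\pm\bar s_{jk}\sin2t$, so the sum of
their squares grows by $2\bar s_{jk}^2\sin^22t$. With (\ref{eq_scale})
we obtain
\begin{align}\label{eq_rot}
\Delta J=\frac{1+\alpha}{2}\,\bar s_{jk}^2\,\sin^22t .
\end{align}
Thus $J_\alpha$ increases at second order, and $\Wb$ is not a maximum.

\subsection{Diagonal Case}\label{sec_diag}

If $\Sbar$ is diagonal, then $\Db'_\alpha=\Db$ is invertible, and
(\ref{eq_fpM}) reduces to $\mC\Wb=\Wb\Db$. These fixed points are
therefore exactly the matrices whose columns are eigenvectors. Extend
the columns $\vecu_1,\dots,\vecu_m$ of $\Wb$ to an orthonormal
eigenbasis $\vecu_1,\dots,\vecu_n$ with eigenvalues
$\mu_1,\dots,\mu_n$. For $\mW$ on the manifold, put
\begin{align}
\eps=\|\mW-\Wb\|_F,\qquad
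x_{ij}=\vecu_i^T\vecw_j=\delta_{ij}+O(\eps).
\end{align}
Subtracting $\mu_k$ times the constraint
$\delta_{jk}=\sum_i x_{ij}x_{ik}$ from
$s_{jk}=\sum_i\mu_i x_{ij}x_{ik}$ yields the exact identity
\begin{align}\label{eq_identity}
s_{jk}=\mu_k\delta_{jk}+\sum_{i\ne k}(\mu_i-\mu_k)\,x_{ij}x_{ik}.
\end{align}
For $j=k$ the sum is $O(\eps^2)$. For $j\ne k$ it is
$(\mu_j-\mu_k)x_{jk}+O(\eps^2)$. Squaring and inserting into
(\ref{eq_J}) gives
\begin{align}
\Delta J=\frac12\sum_{j\le m}\sum_{i\ne j}\mu_j(\mu_i-\mu_j)x_{ij}^2
-\frac{\alpha}{2}\sum_{j<k\le m}(\mu_j-\mu_k)^2x_{jk}^2+O(\eps^3).
\end{align}
For $j<k\le m$, the constraint also gives $x_{kj}=-x_{jk}+O(\eps^2)$.
The two terms of the double sum that belong to this pair thus add up to
$-(\mu_j-\mu_k)^2x_{jk}^2+O(\eps^3)$, and
\begin{align}\label{eq_expansion}
\Delta J=-\frac{1+\alpha}{2}\sum_{j<k\le m}(\mu_j-\mu_k)^2x_{jk}^2
-\frac12\sum_{j\le m<i}\mu_j(\mu_j-\mu_i)x_{ij}^2+O(\eps^3).
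\end{align}

If $\Wb$ is principal, every square in (\ref{eq_expansion}) has a
negative coefficient. Since
$1-x_{jj}=\frac12\|\vecw_j-\vecu_j\|^2=O(\eps^2)$, the same squares
make up the distance:
\begin{align}
\eps^2=2\sum_{j<k\le m}x_{jk}^2+\sum_{j\le m<i}x_{ij}^2+O(\eps^3).
\end{align}
Hence $\Delta J\le-c\,\eps^2$ for some $c>0$ and all small $\eps$, and
$\Wb$ is a strict local maximum.

If $\Wb$ is not principal, then $\mu_i>\mu_j$ for some $j\le m<i$.
Replace column $j$ by $\vecu_j\cos t+\vecu_i\sin t$. Then
(\ref{eq_expansion}) gives
$\Delta J=\frac12\mu_j(\mu_i-\mu_j)t^2+O(|t|^3)$, so $J_\alpha$ again
increases at second order.

\subsection{Summary}\label{sec_summary}

The two cases are exhaustive, so we have proved the following.

\begin{theorem}
Let $\lambda_1>\dots>\lambda_n>0$, $1\le m\le n$, and $\alpha>-1$. On
the Stiefel manifold the following statements hold.
\begin{description}
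\item[Fixed points.] The fixed points of ``M2S'' are the solutions of
  (\ref{eq_fpM}). They include all fixed points of ``N2S'', which are
  the matrices (\ref{eq_explicit}). At any additional fixed point,
  $\Db'_\alpha$ is singular.
\item[Stability.] The principal matrices are fixed points and strict
  local maxima of $J_\alpha$. Through every other fixed point of
  ``M2S'' there is a smooth curve along which
  $\Delta J=c\,t^2+O(|t|^3)$ with $c>0$. In particular, an inherited
  fixed point is a local maximum of $J_\alpha$ if and only if it is one
  of $J_0$, and no additional fixed point is a local maximum.
\item[Steepness.] Under rotations within the span of $\mW$, the change
  of $J_\alpha$ is exactly $1+\alpha$ times that of $J_0$. At every
  fixed point consisting of eigenvectors, the full second-order
  expansion is (\ref{eq_expansion}). Its terms for steps out of the
  span do not depend on $\alpha$.
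\end{description}
\end{theorem}

\section{Discussion}\label{sec_discussion}

\citet[section 5.4]{Moeller20b} describes a step by a skew-symmetric
matrix $\mA$ within the subspace and a matrix $\mB$ out of it. To first
order, $A_{jk}=x_{jk}$ for $j\ne k$ and $B_{ij}=x_{m+i,j}$. With this
identification, (\ref{eq_expansion}) is his final expression for
$\Delta J$, written as a weighted sum of squares. The cancellation of
all terms containing $\mA$ in his trace expansion is the second-order
form of the exact relation (\ref{eq_scale}).

Two further parts of the original argument have become unnecessary. The
back-projection supplied the second-order correction to a tangent step.
Identity (\ref{eq_identity}) has the constraint built in, so this
correction never appears. The second-order analysis of the general
solution (\ref{eq_explicit}) is replaced by (\ref{eq_rot}), which uses
only condition (\ref{eq_pair}). Because it does not use $\Rb=\zero$, it
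applies equally to the additional fixed points.

The classification is therefore complete. Every local maximum is a
fixed point and hence principal. All principal matrices have the value
$\frac14\sum_{j\le m}\lambda_j^2$, so by compactness they are the
global maxima. As in the original result, we do not separate the
remaining fixed points into saddle points and minima. Online learning
and finite step sizes are not considered.

\section{Conclusion}\label{sec_conclusion}

The inheritance of fixed points from ``N2S'' to ``M2S'' follows from
the decomposition (\ref{eq_split}). Stability and steepness follow from
a plane rotation and the scalar identity (\ref{eq_identity}). The same
argument shows that the penalty creates no spurious maximum, however
large its weight.

\appendix

\section{Fixed Points Outside the Stiefel Manifold}\label{app_off}

Inheritance holds even without orthonormality. Equation
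(\ref{eq_split}) is valid for every $n\times m$ matrix $\mW$. The
matrix $\mR^T\mC\mW=\mW^T\mC^2\mW-\mS^2$ is symmetric and
$\mS\mD-\mD\mS$ is skew-symmetric, so their product has zero trace.
Therefore
\begin{align}
\tr\{\mR^T\mC\mF_0\}=\tr\{\mR^T\mC\mR\mD\}
=\sum_j(\vecw_j^T\mC\vecw_j)(\vecr_j^T\mC\vecr_j).
\end{align}
If $\mF_0=\zero$, positive definiteness forces $\vecw_j=\zero$ or
$\vecr_j=\zero$ for each $j$. The former implies the latter, since
$\vecr_j=(\mI_n-\mW\mW^T)\mC\vecw_j$. Hence $\mR=\zero$, and
(\ref{eq_split}) gives $\mF_\alpha=(1+\alpha)\mF_0=\zero$.

\section{Example of an Additional Fixed Point}\label{app_example}

\citet[appendix B]{Moeller20b} observed numerically that $\mD'_\alpha$
can be singular, which by itself does not produce a fixed point. For an
exact example, take $\mC=\diag\{4,2,1\}$, $\alpha=2$, and
\begin{align}
\Wb=\frac12\begin{pmatrix}1&1\\1&1\\ \sqrt2&-\sqrt2\end{pmatrix}.
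\end{align}
Then $\Wb^T\Wb=\mI_2$, $\Db=2\mI_2$, and
\begin{align}
\Sbar=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\Db'_2=\begin{pmatrix}2&-2\\-2&2\end{pmatrix},\qquad
\Rb=\frac12\begin{pmatrix}1&1\\-1&-1\\0&0\end{pmatrix}.
\end{align}
Thus (\ref{eq_fpM}) holds while (\ref{eq_fpN}) fails.

\section{Local Convergence Speed}\label{app_speed}

The theorem also determines stability for the differential equation
(\ref{eq_rule}) on the manifold. For a function with Euclidean gradient
$\mM$, the field $\mM-\mW\mM^T\mW$ is its gradient in the canonical
metric $\langle\mY,\mZ\rangle=\tr\{\mY^T(\mI_n-\frac12\mW\mW^T)\mZ\}$
\citep{Edelman98}. The linearization of $\mF_\alpha$ at a fixed point
is therefore the self-adjoint operator that represents the Hessian of
$J_\alpha$ in this metric. At a non-principal fixed point the theorem
shows that it has a positive eigenvalue, so the point is unstable.

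At a principal fixed point, the coordinates appearing in
(\ref{eq_expansion}) are orthonormal on the tangent space. The point is
thus exponentially stable within the manifold, with decay rates
\begin{align}
\frac{(1+\alpha)(\lambda_j-\lambda_k)^2}{\tau}\quad(j<k\le m),
\qquad
\frac{\lambda_j(\lambda_j-\lambda_i)}{\tau}\quad(j\le m<i).
\end{align}
For the spectrum $1.0,0.9,\dots,0.1$ with $m=4$, the slowest rate is
$\min\{0.01(1+\alpha),\,0.07\}/\tau$, which stops growing at
$\alpha=6$. This is consistent with the diminishing gain for large
$\alpha$ in the simulations of \citet[section 6.2]{Moeller20b}.

\end{document}
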